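\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\intercal}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{hypothesis}{Hypothesis}

\title{\textbf{Fundamental limits in structured PCA,\\ without rotational invariance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which feature of a dependent noise decides how well a structured signal can be estimated? In rank-one matrix estimation, the answer is a Fisher information if the noise entries are independent. For rotationally invariant trace ensembles, the replica method says that it is the spectral density. We give a rigorous answer that needs neither assumption. The noise is drawn from any uniformly convex, naturally scaled polynomial potential that is invariant under relabelling of the coordinates. The signal has i.i.d.\ centred coefficients, for instance binary or sparse ones, in an arbitrary fixed orthonormal basis. At every signal-to-noise ratio we prove a scalar variational formula for the mutual information, and we obtain the minimum mean-square error under vanishing side information. The noise enters only through the spectrum of one matrix, built from its score and the divergence of its score. The replica prediction for uniformly convex even polynomial trace ensembles is a special case. For every other noise in the class, the prediction computed from the spectral density is a lower bound on the information, and we determine when it is exact.
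\end{abstract}

\part{Main part}

\section{Introduction}

In a realistic inference problem, both the signal and the noise have structure. The usual test case for their interplay is the spiked matrix model, in which a vector $X^*\in\R^N$ must be estimated from
\begin{equation}\label{model}
Y=\frac\lambda N X^*X^{*\T}+Z .
\end{equation}
Here $Z$ is a symmetric noise matrix and $\lambda>0$ is the signal-to-noise ratio (SNR).

Noise with independent entries is well understood. The mutual information is known in the Gaussian case \cite{BDM,LM}. Non-Gaussian entries act only through their Fisher information \cite{LKZ,KXZ}, and the data should be pre-processed entrywise by the score function \cite{LKZ,PWBM}. Variance profiles \cite{GKKZ} and Gaussian noise with separable covariance \cite{ZM} have also been treated.

Barbier, Camilli, Mondelli and S\'aenz \cite{BCMS} began the information-theoretic study of noise that is both dependent and non-Gaussian. They drew $Z$ from a polynomial trace ensemble, predicted the limits of inference by the replica method, and discovered that the data should be pre-processed by a specific matrix polynomial. The prediction was extended to general trace ensembles in \cite{BCMX} and to rectangular matrices in \cite{Chen}, and it was matched with a message passing algorithm in \cite{DLM}. Rigorous free energy formulas exist for related orthogonally invariant models: at high temperature in \cite{LFSW,FMWW}, and at all temperatures for the Ising spin glass in the preprint \cite{OAI}.

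This second line of work assumes Haar distributed eigenvectors. It was suggested in \cite{BCMS} that a much smaller symmetry, such as permutation invariance, should be enough. Universality theorems of this kind are known for the iterates of message passing algorithms \cite{DLS,WZF}, but they do not describe the posterior. Moreover, non-Gaussian Wigner noise shows that the spectral density cannot be the whole answer. To our knowledge, no formula has been proved or conjectured for a non-Gaussian signal in noise that is dependent, non-Gaussian and not rotationally invariant.

We prove such a formula. No Haar matrix is present in our model, either in the noise or in the position of the signal relative to it. There is thus no spherical integral to compute. We show instead that the freeness behind the mean-field equations is produced by the posterior distribution itself.

\section{Setting and main results}

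Symmetric matrices carry the Frobenius inner product, and $\partial_{ij}$ is the derivative in the direction $(e_ie_j^\T+e_je_i^\T)/2$. The noise has density
\[
p(Z)\propto\exp\Big(-\frac N2H(Z)\Big).
\]
From the potential $H$ we build three symmetric matrices:
\begin{equation}\label{J}
\xi_{ij}=\partial_{ij}H,\qquad \Gamma_{ik}=\frac2N\sum_{j}\partial_{ij}\partial_{jk}H,\qquad J=\lambda\xi-\lambda^2\Gamma .
\end{equation}
The first is the normalised score, the analogue of Voiculescu's conjugate variable \cite{Voi}. The second is its row-wise divergence.

We write $D$ for the derivative in $Z$, $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\tr=\Tr/N$. For $X\ge0$, the notation $X\prec a_N$ means that $\|X\|_{L^q}\le N^\varepsilon a_N$ for all fixed $q\ge1$, $\varepsilon>0$ and all large $N$.

\begin{hypothesis}[Noise]\label{hyp}
There are constants $d,\kappa,K>0$ such that, for every $N$, the potential $H$ is a polynomial of degree at most $d$ in the entries of $Z$, and:
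\begin{enumerate}
\item[(i)] $D^2H\succeq\kappa$ everywhere;
\item[(ii)] $H(\Pi Z\Pi^\T)=H(Z)$ for every permutation matrix $\Pi$;
\item[(iii)] $\E\|D^k\xi(Z)\|^2\le KN^{k+1}$ for $0\le k<d$, and
\[
\|\xi(Z)\|_\op+\|D\xi(Z)\|_\op+\|D\Gamma(Z)\|_\op\prec1 .
\]
\end{enumerate}
\end{hypothesis}

In (iii), $D\xi$ and $D\Gamma$ are linear maps between spaces of matrices. This condition fixes the scale: the derivatives of $H$ have the size that they have for a trace ensemble.

The signal is $X^*=Ow$ and is independent of $Z$. Here $O$ is \emph{any} known deterministic orthogonal matrix, for example the identity. The entries of $w$ are i.i.d.\ with a law $P_X$ of mean zero and variance one, which is compactly supported or Gaussian. Let $\iota(\gamma)=I(w_1;\sqrt\gamma w_1+z_1)$, with $z_1$ standard Gaussian.

Let $\mu_N$ be the expected spectral distribution of $J(Z)$. Its second moment is bounded by (iii). We assume that $\mu_N\to\mu$ weakly, which can always be arranged along subsequences.

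\subsection{Result 1: Information-theoretic limits}

For $\chi\in(0,1]$ define
\begin{equation}\label{pot}
i_\mu(\chi)=\sup_{\gamma\ge0}\Big\{\iota(\gamma)-\frac{\gamma\chi}2\Big\}
+\frac12\sup_{r>1}\Big\{\int\ln(r-j)\,\mu(dj)-r\chi\Big\}+\frac{1+\ln\chi}2 ,
\end{equation}
and define $i_\mu(0)$ as the limit, which may be $+\infty$. We allow side information $y=\sqrt sX^*+z$, with $z$ a standard Gaussian vector. The model \eqref{model} is the case $s=0$.

\begin{theorem}[Mutual information]\label{main}
Under Hypothesis~\ref{hyp}, the measure $\mu$ is carried by $(-\infty,1)$ and $\int(1-j)^{-1}\mu(dj)\le1$. For all $\lambda>0$ and $s\ge0$,
\begin{equation}\label{formula}
\lim_{N\to\infty}\frac1NI(X^*;Y,y)=\min_{0\le\chi\le1}\Big\{i_\mu(\chi)+\frac{s\chi}2\Big\}.
\end{equation}
\end{theorem}

There is no restriction on the SNR or on the number of stationary points, so first-order transitions are covered. The limit does not depend on the basis $O$, although the noise may single out the coordinate axes.

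Put $m=1-\chi$ and $\hat m=\gamma$. At $s=0$, an interior stationary point of \eqref{pot} satisfies
\begin{equation}\label{fp}
1-m=\mathrm{mmse}(\hat m),\qquad \hat m=-R_\mu(1-m),
\end{equation}
where $\mathrm{mmse}=2\iota'$ and $R_\mu$ is the R-transform of $\mu$.

\subsection{Result 2: Minimum mean-square error}

\begin{theorem}[MMSE]\label{mmse}
For all $s>0$ outside a countable set, the minimiser $\chi(s)$ in \eqref{formula} is unique, and
\begin{align*}
\frac1N\E\big\|X^*-\E[X^*\mid Y,y]\big\|^2&\longrightarrow\chi(s),\\
\frac1{2N^2}\E\big\|X^*X^{*\T}-\E[X^*X^{*\T}\mid Y,y]\big\|^2&\longrightarrow\frac{1-(1-\chi(s))^2}2 .
\end{align*}
As $s\downarrow0$, $\chi(s)$ tends to the smallest minimiser of $i_\mu$.
\end{theorem}

\subsection{Result 3: The rotationally invariant prediction is the worst case}

Suppose that the spectral distribution of $Z$ converges weakly in probability to a compactly supported law with H\"older continuous density $\rho$. Let $S_\rho$ be the boundary value of its Stieltjes transform $\int(\zeta-a)^{-1}\rho(a)\,da$. Let $\mu_\rho$ be the law of
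\[
1-|1-\lambda S_\rho(a)|^2,\qquad a\sim\rho .
\]
This is the measure that the rotationally invariant theory \cite{BCMS,BCMX,DLM} attaches to $\rho$; see Section~\ref{examples}.

\begin{theorem}[Extent of universality]\label{worst}
Under Hypothesis~\ref{hyp}, $i_\mu\ge i_{\mu_\rho}$ on $[0,1]$ for every prior and every $\lambda$. The two potentials have the same minimum for every prior if and only if $\mu=\mu_\rho$. This requires $\lim_N\E\tr\xi(Z)^2=\int|S_\rho|^2\rho$.
\end{theorem}

The last identity says that the Fisher information of the noise equals the free Fisher information of its spectrum. Within our class, structure that is invisible in the spectral density can only increase the information.

\section{Examples and discussion}\label{examples}

\subsection{Between trace ensembles and independent entries}

Let $V$ and $U$ be even polynomials with $V''\ge\kappa$ and $U''\ge0$. We check in Appendix~\ref{app} that
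\begin{equation}\label{mixed}
H(Z)=\Tr V(Z)+\frac1N\sum_{i\ne j}U(\sqrt NZ_{ij})
\end{equation}
satisfies Hypothesis~\ref{hyp}.

If $U=0$ this is a trace ensemble, and $\mu$ is the law under $\rho$ of
\[
J(a)=\lambda V'(a)-\lambda^2\int\frac{V'(a)-V'(b)}{a-b}\rho(b)\,db .
\]
Then \eqref{fp} is the replica prediction of \cite{BCMX}. On the support of $\rho$, the quadratic equation for the Stieltjes transform shows that $V'=2\,\mathrm{Re}\,S_\rho$ and that the integral equals $|S_\rho|^2$. Hence $\mu=\mu_\rho$. For $V(a)=c_2a^2/2+c_4a^4/4$ with unit variance,
\[
J(a)=c_2\lambda a-c_4\lambda^2a^2+c_4\lambda a^3-\lambda^2(c_2+c_4).
\]
Up to a constant this is the pre-processing polynomial of \cite{BCMS}. Its quadratic term comes from the divergence of the score.

If $V$ is quadratic, the entries are independent. Let $F$ be the Fisher information of $\sqrt NZ_{12}$. Then $\mu$ is the semicircle law with mean $-\lambda^2F$ and variance $\lambda^2F$, and \eqref{fp} gives $\hat m=\lambda^2Fm$, as in \cite{LKZ,KXZ}.

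If both $V$ and $U$ have degree at least four, neither theory applies. Formula \eqref{J} says how the spectral and the entrywise pre-processing must be combined.

\subsection{What is proved, and what is left open}

Theorems~\ref{main}--\ref{worst} are proved in full. Permutation invariance is used only in Lemma~\ref{free}. Some assumption of this type is needed, since a variance profile already leads to several order parameters \cite{GKKZ}.

We do not treat non-polynomial potentials or priors with non-zero mean. Uniform convexity excludes the pure quartic and sestic potentials of \cite{BCMS}. The MMSE is obtained for $s\downarrow0$ and not at $s=0$. We make no claim about efficient algorithms.

\section{Methods}

\subsection{From the noise to the adaptive TAP relation}

At fixed $Y$, the score $\xi(Y-\lambda xx^\T/N)$ is a polynomial in $x$. Its derivatives of order three and more are negligible at the true signal. Weak Gaussian side information, a standard perturbation since \cite{Mon}, turns this local fact into a statement about the whole posterior: the score is a quadratic function of $x$ whose coefficients are known to the statistician. This is a rigorous and symmetry-free counterpart of the quadratic reduction in \cite{BCMS}.

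It follows that a slightly averaged posterior covariance $\tilde C$ obeys $D\tilde C\approx\tilde C\,DJ\,\tilde C$. The matrix $\tilde C^{-1}+J$ therefore responds to only a negligible fraction of the $N^2$ directions of the noise. A Gaussian interpolation replaces it by a matrix independent of $J$, and permutation invariance makes the two free. The outcome is the subordination relation of free probability (see \cite{PV}), which here is the linear response relation of adaptive TAP theory \cite{OW}.

\subsection{From the TAP relation to the variational formula}

Fixed point equations do not say which solution is realised. To select it, we keep the noise fixed and deform the \emph{prior}, from a Gaussian to $P_X$. Along this path the mutual information solves a Hamilton--Jacobi equation, in the spirit of \cite{Mou}. The inequality $\int(1-j)^{-1}d\mu\le1$ makes the Hamiltonian concave, so the solution is unique and explicit.

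\part{Supplementary Information}

\section{The interpolating model}

\subsubsection*{Organization.}
Section~\ref{secQ} proves the quadratic reduction and Section~\ref{secTAP} the TAP relation. Section~\ref{secHJ} proves Theorem~\ref{main}, and Section~\ref{secrest} the other two theorems.

\subsubsection*{Notations and standard tools.}
The nuclear norm of a matrix, or of a linear map between spaces of matrices, is $\|\cdot\|_*$. The map $X\mapsto AXB$ has nuclear norm $\|A\|_*\|B\|_*$ and Euclidean norm $\|A\|\|B\|$. Constants $K$ do not depend on $N$, and are locally uniform in the parameters $(\theta,s,t)\in(0,1)\times(0,\infty)^2$ introduced below.

The relation $\prec$ is preserved by products and conditional expectations. If $X\prec N^k$ and $X'\prec1$, then $\E XX'\le N^\varepsilon\E X+N^{-1/\varepsilon}$ for large $N$. So factors that are $\prec1$ do not affect bounds with a polynomial gain. We use four known facts.

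\begin{enumerate}
\item[(T1)] By (i) and Caffarelli's contraction theorem \cite{Caf}, $Z=\Phi(W)$ with $W$ a standard Gaussian vector and $\Phi$ a $\sqrt{2/(\kappa N)}$-Lipschitz map. In particular $\E\|F(Z)-\E F(Z)\|^2\le(K/N)\,\E\|DF(Z)\|^2$.
\item[(T2)] Suppose that $x$ is observed through a Gaussian channel of SNR $t$, along with other data independent of the channel noise, and let $C$ be its posterior covariance. The mutual information is concave in $t$ with derivative $\frac12\E\Tr C$, and $\frac d{dt}\E\Tr C=-\E\|C\|^2$ \cite{GSV,PP}.
\item[(T3)] The sum of a bounded random vector in $\R^3$ and an independent non-degenerate Gaussian vector satisfies a Poincar\'e inequality \cite{BGMZ}. Poincar\'e inequalities tensorise.
\item[(T4)] If a function of a uniform permutation of $N$ points changes by at most $b$ under each transposition, its variance is at most $KNb^2$ \cite{Mau}.
\end{enumerate}

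The density $p$ is a Schwartz function, which justifies the differentiations and integrations by parts below. The basic one is $\E[\xi_{ij}F]=\frac2N\E[\partial_{ij}F]$. It gives
\begin{equation}\label{means}
\E\xi=0,\qquad \E\tr\Gamma=\E\tr\xi^2,\qquad \E\tr J=-\lambda^2\E\tr\xi^2 .
\end{equation}
By Cauchy--Schwarz, $\|D^k\Gamma\|^2\le\frac4N\|D^{k+1}\xi\|^2$ and $\|\Gamma\|_\op\le2\|D\xi\|_\op$. Hence
\begin{equation}\label{Jb}
\E\|D^kJ\|^2\le KN^{k+1},\qquad \|J\|_\op+\|DJ\|_\op\prec1 .
\end{equation}
By (T1), the spectral distribution of $J(Z)$ tends to $\mu$ in probability.

\subsubsection*{The model.}
Let $u=X^*$. Let $g$ be a standard Gaussian vector and $B,B'$ Brownian motions in $\R^N$, with $u,g,B,B',Z$ independent. For $\theta\in[0,1]$, $s\ge0$ and $t>0$ put
\[
x=\sqrt\theta\,u+\sqrt{1-\theta}\,g,\qquad
\dot x=\partial_\theta x=\frac{u/\sqrt\theta-x}{2(1-\theta)} .
\]
Note that $\E xx^\T=I$ and $\E\dot xx^\T=0$. The observations are
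\[
Y=\frac\lambda Nxx^\T+Z,\qquad y_\tau=\tau x+B_\tau\ \ (\tau\le t),\qquad y'_\tau=\tau u+B'_\tau\ \ (\tau\le s).
\]
They generate a $\sigma$-field $\mathcal O$, and the posterior of $(u,g)$ depends only on $(Y,y_t,y'_s)$. We write $\langle\cdot\rangle=\E[\,\cdot\mid\mathcal O]$, and $\Cov$ for covariance matrices given $\mathcal O$. Set
\[
e=x-\langle x\rangle,\qquad C=\langle ee^\T\rangle,\qquad I_N(\theta,s,t)=\frac1NI(u,g;\mathcal O).
\]
By (T2),
\begin{equation}\label{pin}
\int_0^\infty\E\|C\|^2dt\le N,\qquad\int_0^\infty\E\|\Cov(u,u)\|^2ds\le N .
\end{equation}

The symbol $\nabla$ denotes a gradient in the signal \emph{at fixed $Y$}. The gradient in $x$ of $\ln p(Y-\lambda xx^\T/N)$ is $f=\lambda\xi(Z)x$. Its Jacobian is
\begin{equation}\label{gradf}
\nabla f=\lambda\xi(Z)-\lambda^2M(x,x),\qquad M(a,b)_{ik}=\frac2N\sum_{j,l}\partial_{ij}\partial_{kl}H(Z)\,a_jb_l ,
\end{equation}
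so $\|\nabla f\|_\op\prec1$. Put $v=f+y_t-tx$. The gradient in $g$ of the log-posterior is $\sigma=\sqrt{1-\theta}\,v-g$. Integrating by parts in $g$ under the posterior gives
\begin{equation}\label{stein}
\langle\sigma\rangle=0,\qquad \Cov(\sigma,u)=0,\qquad\Cov(\sigma,x)=-\sqrt{1-\theta}\,I,
\end{equation}
and $\langle\sigma\sigma^\T\rangle=I+(1-\theta)(tI-\langle\nabla f\rangle)$. The Cram\'er--Rao inequality then yields
\begin{equation}\label{CR}
C\succeq(1-\theta)\langle\sigma\sigma^\T\rangle^{-1},\qquad\text{where}\quad\|\langle\sigma\sigma^\T\rangle\|_\op\prec1,\quad\E\tr\langle\sigma\sigma^\T\rangle\le K .
\end{equation}

\section{Reduction to a quadratic model}\label{secQ}

The first lemma is the classical unbiased estimator of a polynomial in Gaussian noise. Its variance involves derivatives at the true point only.

\begin{lemma}\label{hermite}
Let $P$ be a vector-valued polynomial on $\R^n$, let $a\in\R^n$, and let $z$ be standard Gaussian. Then $\hat P=(e^{-\omega^2\Delta/2}P)(a+\omega z)$ satisfies
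\[
\E\|\hat P-P(a)\|^2=\sum_{j\ge1}\frac{\omega^{2j}}{j!}\|\nabla^jP(a)\|^2 .
\]
\end{lemma}

\begin{proof}
Expand $P$ around $a$. The operator $e^{-\omega^2\Delta/2}$ turns monomials into Hermite polynomials, so $\hat P=\sum_{j\ge0}\omega^j\nabla^jP(a)[\mathrm{He}_j(z)]/j!$. These terms are orthogonal.
\end{proof}

An increment of $y$ over an interval of length $\delta$ gives an observation of this kind, with $a=x$ and $\omega^2=1/\delta$. The coefficients of $P$ may depend on $Y$ and on earlier increments.

For a map $F$ on symmetric matrices, write $F^Y(x')=F(Y-\lambda x'x'^\T/N)$. At the true signal, $F^Y(x)=F(Z)$.

\begin{lemma}\label{count}
Let $F$ be a polynomial map of degree at most $d$ with $\E\|D^kF(Z)\|^2\le a_NN^k$ for all $k\ge1$. Then, for $j\ge1$,
\[
\E\|\nabla^jF^Y(x)\|^2\le Ka_NN^{-\lceil j/2\rceil}.
\]
If $F$ is matrix-valued and $b\in\{x,\dot x\}$, then $\E\|(\nabla^jF^Y(x))\,b\|^2\le Ka_NN^{-\lfloor j/2\rfloor}$. Moreover,
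\begin{equation}\label{HW}
\E\|M(x,x)-\Gamma\|^2+\E\|M(\dot x,x)\|^2\le K,\qquad\E\|DM(x,x)-D\Gamma\|^2\le KN .
\end{equation}
\end{lemma}

\begin{proof}
In the basis $O$, the pairs $(x_i,\dot x_i)$ are independent and centred, with bounded moments. For a deterministic tensor $T$ and $b^1,\dots,b^n\in\{x,\dot x\}$ this implies
\begin{equation}\label{mom}
\E\,T[b^1,\dots,b^n]^2\le KN^{\lfloor n/2\rfloor}\|T\|^2,\qquad\Var T[b^1,b^2]\le K\|T\|^2 .
\end{equation}
Indeed, the second moment matrix of $b^1\otimes\dots\otimes b^n$ has bounded entries. An entry vanishes unless each column index that is absent from the row multi-index occurs at least twice. Each row thus has at most $KN^{\lfloor n/2\rfloor}$ non-zero entries. For $n=2$, each row of the covariance matrix has at most two.

By the chain rule, $\nabla^jF^Y(x)$ is a sum of a bounded number of terms, indexed by integers $n,l$ with $n+2l=j$. Up to a constant and an ordering of indices, each term is $N^{-k}D^kF(Z)$, with $k=n+l$, contracted with $n$ copies of $x$. Since $Z$ is independent of the signal, \eqref{mom} bounds its mean square by
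\[
Ka_NN^{-k+\lfloor n/2\rfloor}=Ka_NN^{-\lceil j/2\rceil}.
\]
One more contraction replaces $\lfloor n/2\rfloor$ by $\lfloor(n+1)/2\rfloor$, which gives the second bound.

Given $Z$, the means of $M(x,x)$ and $M(\dot x,x)$ are $\Gamma$ and $0$. By \eqref{mom}, their total variances are at most $K\|D\xi\|^2/N^2$. For $DM(x,x)$ the bound is $K\|D^2\xi\|^2/N^2$. This proves \eqref{HW}.
\end{proof}

Let $\mathcal G_0$ be generated by $Y$ and $(y_\tau)_{\tau\le t/2}$. Define
\[
\tilde\xi=\E[\xi(Z)\mid\mathcal G_0],\qquad\tilde J=\E[J(Z)\mid\mathcal G_0],\qquad A=tI-\tilde J,\qquad\phi=I+A .
\]
All four have operator norm $\prec1$. For random vectors, write $a\simeq b$ if $a-b$ is the sum of an $\mathcal O$-measurable vector and a vector $R$ with $\E\|R\|^2\le K$. This error is small, because the vectors involved have squared norm of order $N$.

\begin{proposition}\label{quad}
\begin{enumerate}
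\item[(a)] $\E\|\xi(Z)-\tilde\xi\|^2+\E\|J(Z)-\tilde J\|^2\le K$.
\item[(b)] $v\simeq-Ax$.
\item[(c)] $\xi(Z)\dot x\simeq\tilde\xi\dot x$.
\item[(d)] There are a $\mathcal G_0$-measurable linear map $\mathcal A$ on symmetric matrices, and a matrix-valued quadratic polynomial $Q$ with $\mathcal G_0$-measurable coefficients, such that $\nabla^2\Tr(Q\Delta)=-\frac2N\mathcal A[\Delta]$ for every symmetric $\Delta$, and
\begin{gather*}
\E\|\xi(Z)-Q(x)\|^2\le K/N,\qquad\E\|\nabla Q(x)\|^2+\E\|\nabla^2Q\|^2\le K,\\
\E\|\mathcal A-DJ(Z)\|^2\le KN,\qquad\|\mathcal A\|_\op\prec1 .
\end{gather*}
\end{enumerate}
The constants in (a) and (b) are uniform over $\theta\in[0,1]$ and $s\ge0$.
\end{proposition}

\begin{proof}
(a) Apply Lemma~\ref{count} with $a_N=N$, and then Lemma~\ref{hermite}, to $\xi^Y$ and $J^Y$. A conditional expectation does at least as well as any other estimator.

(b) Consider the polynomial $x'\mapsto\lambda\xi^Y(x')x'-\tilde Jx'$. By \eqref{gradf}, its Jacobian at $x$ is $J(Z)-\tilde J-\lambda^2(M(x,x)-\Gamma)$. This has bounded mean square by (a) and \eqref{HW}. So do its higher derivatives, by Lemma~\ref{count}. Lemma~\ref{hermite}, used on the interval $[t/2,t]$, gives $f\simeq\tilde Jx$.

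(c) Regard $(\xi^Y(x)-\tilde\xi)\dot x$ as a polynomial in $(x,u)$. Its first derivatives are combinations of $\xi(Z)-\tilde\xi$ and $M(\dot x,x)$, and its higher derivatives are again controlled by Lemma~\ref{count}. Apply Lemma~\ref{hermite} with increments of length $\min(t/2,s)$ of $y'$, and of $y$ after time $t/2$.

(d) Split $[0,t/2]$ into three equal intervals. Let $\mathcal A$ be the conditional expectation of $DJ(Z)$ given $Y$ and the first increment. The two lemmas with $a_N=N^2$ give $\E\|\mathcal A-DJ\|^2\le KN$, and \eqref{Jb} gives $\|\mathcal A\|_\op\prec1$.

Let $P(x')=\xi^Y(x')+\mathcal A^*[x'x'^\T]/N$, where $\mathcal A^*$ is the adjoint. Differentiating \eqref{gradf} in the direction $\Delta$ gives
\[
\nabla^2\Tr(P\Delta)(x)=\frac2N\big(\mathcal A-\lambda D\xi+\lambda^2DM(x,x)\big)[\Delta].
\]
By \eqref{HW}, $\E\|\nabla^2P(x)\|^2\le K/N$. The same bound holds for all higher derivatives, by Lemma~\ref{count}.

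Using the second increment, Lemma~\ref{hermite} applied to $\nabla P$ gives an estimator $L$ with $\E\|L-\nabla P(x)\|^2\le K/N$. Now every derivative of $x'\mapsto P(x')-Lx'$ has mean square at most $K/N$ at $x$. The third increment therefore gives an estimator $P_0$ with $\E\|P(x)-Lx-P_0\|^2\le K/N$. Take
\[
Q(x')=P_0+Lx'-\mathcal A^*[x'x'^\T]/N .
\]
Its first two derivatives at $x$ differ from those of $\xi^Y$ by at most $K/N$ in mean square, so they are bounded by Lemma~\ref{count}.
\end{proof}

By (a) and the Hoffman--Wielandt inequality, the spectral distribution of $\phi$ tends in probability to the law of $1+t-j$ under $\mu$. We write $\mu[h(\varphi)]$ for the integral of $h$ against this law.

Define a random measure $\nu_N$ by $\int h\,d\nu_N=\tr(h(\phi)C)$. The increment of $y$ on $[t/2,t]$ estimates $x$ with error covariance $(2/t)I$, so $\E[C\mid\mathcal G_0]\preceq(2/t)I$. Hence
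\begin{equation}\label{dom}
\E\int h\,d\nu_N\le\frac2t\,\E\tr h(\phi)\qquad\text{for all }h\ge0 .
\end{equation}

\section{The adaptive TAP relation}\label{secTAP}

In this section $\theta\in(0,1)$ and $s>0$ are fixed, and integrals in $t$ run over a compact subinterval of $(0,\infty)$. A \emph{test function} is either $\alpha(a)=a$ or $\alpha(a)=(a-\zeta_0)^{-1}$ with $\zeta_0\notin\R$. Define
\[
\delta_\alpha(G,A)=\tr G\cdot\tr\big(\alpha(A)(I-AG)\big)-\tr\big(\alpha(A)G\big)\cdot\tr(I-AG).
\]
This vanishes when $G=(\omega I+A)^{-1}$ for a scalar $\omega$.

\begin{proposition}\label{tap}
For every test function $\alpha$, $\delta_\alpha(C,A)\to0$ in measure with respect to $dt\otimes\mathbb P$.
\end{proposition}

\subsection{Linear response of the posterior covariance}

Let $\eta=N^{-1/3}$. Let $\mathcal G\supset\mathcal G_0$ be generated by $Y$, $y'$ and $(y_\tau)_{\tau\le t-\eta}$, and put $\tilde C=\E[C\mid\mathcal G]$. The last increment of $y$ shows that $\tilde C\preceq I/\eta$. By \eqref{CR} and the operator convexity of the inverse, $\|\tilde C^{-1}\|_\op\prec1$. By \eqref{pin}, $\int\E\|\tilde C\|^2dt\le N$.

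\begin{lemma}\label{stable}
$\int\E\|C-\tilde C\|_*\,dt\le KN\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $S=(I+\tilde C)^{1/2}$ and $X=S^{-1}(C-\tilde C)S^{-1}$, and let $X_-$ be the negative part of $X$. Let $\ell(t)=\E\ln\det(I+C)$, which lies in $[0,N]$.

The matrix $\tilde C$ is dominated by the posterior covariance at time $t-\eta$. Also $\E[X\mid\mathcal G]=0$. Therefore
\[
\ell(t-\eta)-\ell(t)\ge\E\Tr\big(X-\ln(I+X)\big)\ge\tfrac12\E\|X_-\|^2,
\]
and $\int\E\|X_-\|^2dt\le2\eta N$.

We have $C-\tilde C\succeq-SX_-S$ and $\E\Tr(C-\tilde C)=0$. It follows that $\E\|C-\tilde C\|_*\le2\E\Tr((I+\tilde C)X_-)$. Cauchy--Schwarz completes the proof.
\end{proof}

The matrix $\tilde C$ is a smooth function of $(Y,y_{t-\eta},y'_s)$. Let $D\tilde C$ be its derivative in $Y$. This is also its derivative in $Z$ at fixed $(u,g,B,B')$.

\begin{lemma}\label{response}
The linear map $\mathcal R[\Delta]=D\tilde C[\Delta]-\tilde C\,DJ(Z)[\Delta]\,\tilde C$ satisfies $\|\mathcal R\|_*\prec N^3$ and
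\[
\int\E\|\mathcal R\|_*\,dt\le N^{11/6+o(1)} .
\]
\end{lemma}

\begin{proof}
We differentiate $\tilde C=\E[ee^\T\mid\mathcal G]$. The derivative of $e$ is $\mathcal O$-measurable, so it contributes nothing. The derivative of the conditional law gives
\[
D\tilde C[\Delta]=-\frac N2\,\E\big[ee^\T\Tr(\xi^\circ\Delta)\mid\mathcal G\big],\qquad\xi^\circ=\xi(Z)-\E[\xi(Z)\mid\mathcal G].
\]
This and \eqref{Jb} imply the crude bound.

Subtract $\E[\xi(Z)\mid\mathcal G]$ from the polynomial $Q$ of Proposition~\ref{quad}(d). Then $\xi^\circ=Q(x)+R$, with $\E\|R\|^2\le K/N$ and $\E\|Q(x)\|^2\le K$. The map $\Delta\mapsto ee^\T\Tr(R\Delta)$ has rank one. So $R$ contributes at most $N\,\E\|e\|^2\|R\|\le KN^{3/2}$ to the expected nuclear norm.

Write $y_t-y_{t-\eta}=\eta x+\sqrt\eta z$, with $z$ independent of $(\mathcal G,x)$. For a scalar quadratic polynomial $q$ with $\mathcal G$-measurable coefficients, the estimator of Lemma~\ref{hermite} is
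\[
\hat q=q(x)+\eta^{-1/2}\nabla q(x)\cdot z+\frac1{2\eta}\Tr\big(\nabla^2q\,(zz^\T-I)\big),
\]
and it is $\mathcal O$-measurable. We claim that
\begin{equation}\label{wick}
\E[ee^\T q(x)\mid\mathcal G]=\E[C\hat q\mid\mathcal G]+\E[C\,\nabla^2q\,C\mid\mathcal G].
\end{equation}
To see this, multiply $\hat q$ by $e_ae_b$ and integrate by parts in $z$, using $\partial e_a/\partial z_i=-\sqrt\eta\,C_{ai}$. Any product of one coordinate of $e$ with an $\mathcal O$-measurable factor has mean zero. Since $\nabla q(x)=\nabla q(\langle x\rangle)+\nabla^2q\,e$, the linear term of $\hat q$ contributes $-2(C\nabla^2qC)_{ab}$. The quadratic term contributes $(C\nabla^2qC)_{ab}$. Finally $\E[ee^\T\hat q\mid\mathcal G]=\E[C\hat q\mid\mathcal G]$, which proves \eqref{wick}.

Take $q=\Tr(Q\Delta)$. The contribution of $Q$ to $D\tilde C[\Delta]$ is
\[
-\frac N2\E\big[C\Tr(\hat Q\Delta)\mid\mathcal G\big]+\E\big[C\,\mathcal A[\Delta]\,C\mid\mathcal G\big].
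\]
It remains to bound three errors in nuclear norm, in expectation and after integration in $t$.

The first term is an average of rank-one maps, and $\E\|\hat Q\|^2\le K/\eta^2$. By \eqref{pin} it costs at most $KN^{3/2}/\eta$.

Replacing both factors $C$ by $\tilde C$ in the second term costs $\|\mathcal A\|_\op\|C-\tilde C\|_*\Tr(C+\tilde C)$. By Lemma~\ref{stable} this gives $N^{2+o(1)}\sqrt\eta$.

Replacing $\mathcal A$ by $DJ(Z)$ costs $\|\tilde C\|^2\|\mathcal A-DJ\|\le\eta^{-1}\Tr\tilde C\,\|\mathcal A-DJ\|$, which gives $KN^{3/2}/\eta$.

With $\eta=N^{-1/3}$, each of these is at most $N^{11/6+o(1)}$.
\end{proof}

\subsection{Freeness from deterministic matrices}

Write $A_Z=tI-J(Z)$. For a real symmetric $\Psi$ and $0<\zeta\le1$, set
\[
G(\Psi,Z)=(\Psi+A_Z-\mathrm i\zeta I)^{-1} .
\]

\begin{lemma}\label{free}
Uniformly over deterministic $\Psi$ and $\zeta$,
\[
\E|\delta_\alpha(G(\Psi,Z),A_Z)|^2\le N^{-1+o(1)}(\|\Psi\|_\op+1/\zeta)^K .
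\]
\end{lemma}

\begin{proof}
In this proof we omit fixed powers of $\|\Psi\|_\op+1/\zeta$ and factors that are $\prec1$. By (ii), $A_{\Pi Z\Pi^\T}=\Pi A_Z\Pi^\T$. We may therefore replace $G(\Psi,Z)$ by $G=G(\Pi\Psi\Pi^\T,Z)$, with $\Pi$ an independent uniform permutation matrix.

Let $\bar G=\E_\Pi G$ and $G^\circ=G-\bar G$. The imaginary part of $\bar G$ is at least $\zeta/((\|\Psi\|_\op+\|A_Z\|_\op)^2+\zeta^2)$. So $\|\bar G^{-1}\|_\op$ is one of the omitted factors.

A transposition is a reflection. It changes $G$ by a matrix of rank at most two and operator norm at most $2/\zeta$. By (T4),
\begin{equation}\label{perm}
\E_\Pi|\Tr(G^\circ X)|^2\le KN\|X\|_\op^2/\zeta^2\qquad\text{for every fixed }X .
\end{equation}
Let $G^{\circ\prime}$ be a copy of $G^\circ$ built from an independent permutation. The squared Euclidean norm of the map $X\mapsto\E_\Pi[G^\circ XG^\circ]$ is at most $\E_{\Pi,\Pi'}|\Tr G^\circ(G^{\circ\prime})^*|^2$, which is $O(N)$ by \eqref{perm}. Since $DG=-G\,DA_Z\,G$,
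\[
D(\bar G^{-1}-A_Z)[\Delta]=\bar G^{-1}\,\E_\Pi\big[G^\circ\,DA_Z[\Delta]\,G^\circ\big]\,\bar G^{-1}.
\]
By \eqref{Jb}, this map also has squared Euclidean norm $O(N)$. By (T1), $\bar G^{-1}-A_Z$ is within $O(1)$ of its mean in mean square.

That mean commutes with all permutations, so it is $\omega I$ plus a matrix of rank at most one. Both terms have bounded operator norm. Thus
\[
\E\|(I-A_Z\bar G)-\omega\bar G\|^2=O(1).
\]
Substituting this into the definition of $\delta_\alpha$ gives $\E|\delta_\alpha(\bar G,A_Z)|^2=O(1/N)$. By \eqref{perm}, the same holds with $G$ in place of $\bar G$.
\end{proof}

\subsection{Proof of Proposition~\ref{tap}}

Write $Z=\Phi(W)$ as in (T1). Let $W'$ be an independent copy of $W$, and let $Z_\tau=\Phi(\tau W+\sqrt{1-\tau^2}\,W')$ for $\tau\in[0,1]$. Put
\[
\Psi=\tilde C^{-1}-A_Z,\qquad\Lambda_\tau=\big|\delta_\alpha(G(\Psi,Z_\tau),A_{Z_\tau})\big|^2 .
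\]
Then $\|\Psi\|_\op\prec1$, and
\[
D\Psi[\Delta]=-\tilde C^{-1}\mathcal R[\Delta]\tilde C^{-1}.
\]
The matrix $Z_0$ is independent of $\Psi$, so Lemma~\ref{free} gives $\E\Lambda_0\le N^{-1+o(1)}\zeta^{-K}$.

The quantity $\Lambda_\tau$ is a polynomial in normalised traces and their complex conjugates. View it as a function of the two matrices $\Psi$ and $A_{Z_\tau}$. Up to powers of $1/\zeta$ and factors $\prec1$, each normalised trace has first derivatives of norm $N^{-1/2}$, and second derivatives of norm $N^{-1}$ as bilinear forms. So the mixed second derivative $\Lambda''$ of $\Lambda_\tau$ satisfies $\|\Lambda''\|_\op\prec\zeta^{-K}/N$.

Condition on $(u,g,B,B')$ and use Gaussian interpolation. The derivative of the expectation with respect to the correlation $\tau$ is the expected trace of the mixed Hessian in the two Gaussian arguments. By the chain rule and the Lipschitz bound on $\Phi$,
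\[
\Big|\frac d{d\tau}\E\Lambda_\tau\Big|\le\frac2{\kappa N}\,\E\big[\|D\Psi\|_*\,\|\Lambda''\|_\op\,\|DJ(Z_\tau)\|_\op\big].
\]
Lemma~\ref{response} now gives $\int\E\Lambda_1\,dt\le N^{-1/6+o(1)}\zeta^{-K}$. Choose $\zeta=N^{-c}$, with $c>0$ so small that this tends to zero.

At $\tau=1$ we have $G=(\tilde C^{-1}-\mathrm i\zeta I)^{-1}$, so $\|G-\tilde C\|_*\le\zeta\|\tilde C\|^2$. Replace $G$ by $\tilde C$, then $\tilde C$ by $C$, then $A_Z$ by $A$. This changes $\delta_\alpha$ by at most a factor $\prec1$ times
\[
\frac1N\Big(\zeta\|\tilde C\|^2+\|C-\tilde C\|_*+\|J(Z)-\tilde J\|\,(\sqrt N+\|C\|)\Big).
\]
By \eqref{pin}, Lemma~\ref{stable} and Proposition~\ref{quad}(a), this is polynomially small in $L^1(dt\otimes\mathbb P)$. \qed

\section{Information-theoretic analysis}\label{secHJ}

\subsection{The Gaussian end of the path}

\begin{lemma}\label{start}
The measure $\mu$ is carried by $(-\infty,1)$ and $\int(1-j)^{-1}d\mu\le1$. At $\theta=0$, for all $t>0$ and $s\ge0$,
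\[
\E\tr C\to\mu[1/\varphi],\qquad I_N(0,s,t)\to\iota(s)+\tfrac12\mu[\ln\varphi].
\]
\end{lemma}

\begin{proof}
At $\theta=0$, Proposition~\ref{quad}(b) gives $\sigma\simeq-\phi x$. By \eqref{stein}, $\E\tr(h(\phi)\phi C)-\E\tr h(\phi)\to0$ for bounded $h$.

By \eqref{dom}, the measures $\E\nu_N$ are tight, and every limit $\bar\nu$ is absolutely continuous with respect to the law of $\varphi$. We have just shown that this law equals $\varphi\,\bar\nu(d\varphi)$. Hence $\varphi>0$ almost surely, and $\E\tr C\to\mu[1/\varphi]$. This limit is at most one for every $t>0$. Letting $t\downarrow0$ proves the claims on $\mu$.

At $\theta=0$ the observations of $u$ and of $x$ decouple, and the former contribute $\iota(s)$. Given $y_T$, the vector $x$ is Gaussian with covariance $I/(1+T)$. The Gaussian log-Sobolev inequality gives
\[
I(x;Y\mid y_T)\le\frac{\E\|f\|^2}{2(1+T)}=O(N/T).
\]
By (T2) and dominated convergence, for fixed $T>t$,
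\[
\frac1NI(x;Y,y_t)=\frac12\ln(1+T)+O(1/T)-\frac12\int\ln\frac{1+T-j}{1+t-j}\,d\mu+o(1).
\]
Now let $T\to\infty$.
\end{proof}

In particular $\varphi\ge t$ and $\mu[1/\varphi]\le1$.

\subsection{Derivatives and concentration of the free entropy}

Let $x'=\sqrt\theta u'+\sqrt{1-\theta}g'$, where $(u',g')$ is an independent sample from the prior. Define
\[
F_N=\frac1N\ln\E_{u',g'}\Big[\frac{p(Y-\lambda x'x'^\T/N)}{p(Z)}\,
e^{\,y_t\cdot x'-t\|x'\|^2/2+y'_s\cdot u'-s\|u'\|^2/2}\Big].
\]
Then $\E F_N=(s+t)/2-I_N$. At fixed $(u,g,Z,B,B')$,
\begin{equation}\label{dF}
N\partial_\theta F_N=\langle\dot x\cdot v\rangle-\lambda\dot x^\T\langle\xi(Z)\rangle x+t\,\dot x\cdot\langle x\rangle .
\end{equation}
By Proposition~\ref{quad}(a), $\E\|\xi(Z)-\langle\xi(Z)\rangle\|^2\le K$. Also $\E\|\xi(Z)x\|^2\le KN$, and $\|x\|^2\le KN$ outside an event of exponentially small probability. Hence $\E\|\langle\xi(Z)\rangle x\|^2\le KN$, and
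\begin{equation}\label{equi}
\E|\partial_\theta F_N|\le\frac K{\sqrt{\theta(1-\theta)}},
\end{equation}
with $K$ independent of $\theta$ and $s$.

By (T2), $I_N$ is $\frac12$-Lipschitz in $s$ and in $t$, and concave in $s$. Together with Lemma~\ref{start}, this shows that every subsequence has a further subsequence along which $I_N\to\mathcal I$, locally uniformly on $[0,1]\times[0,\infty)\times(0,\infty)$. We fix such a subsequence and identify $\mathcal I$. Set
\[
\chi_N=\tr\Cov(u,u),\qquad d_N=-\tr\Cov(v,\dot x).
\]

\begin{lemma}\label{dtheta}
For $\theta\in(0,1)$ and $s>0$, $\partial_\theta I_N-\E d_N\to0$ in $L^1_{\rm loc}(dt)$.
\end{lemma}

\begin{proof}
Let $\dot e=\dot x-\langle\dot x\rangle$. We have $\E\,\dot x\cdot v=\E\,\dot x\cdot x=0$, so \eqref{dF} gives
\[
N\partial_\theta I_N=\lambda\E\Tr\big(\xi(Z)\langle\dot xx^\T\rangle\big)+t\,\E\,\dot e\cdot x .
\]
Insert the decomposition
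\[
\langle\dot xx^\T\rangle=\dot xx^\T+\dot ee^\T-\dot ex^\T+\big(\Cov(\dot x,x)-\dot xe^\T\big).
\]
The first term contributes zero, since $\E\xi=0$. The second also contributes zero. Indeed, integration by parts in $Z$ differentiates one of $e,\dot e$ and produces an $\mathcal O$-measurable factor, which is orthogonal to the other.

The third term contributes $-\E\,\dot e\cdot f$. Together with $t\,\E\,\dot e\cdot x$ this makes $N\E d_N$.

The last term contributes zero if $\xi(Z)$ is replaced by $\tilde\xi$. By Proposition~\ref{quad}(a) and (c), the replacement costs at most $K(\E\|\Cov(\dot x,x)\|^2)^{1/2}+K\sqrt N$. Since $\|\Cov(\dot x,x)\|^2\le\|C\|\langle\|\dot x\|^2\rangle$, this is $o(N)$ in $L^1_{\rm loc}(dt)$ by \eqref{pin}.
\end{proof}

\begin{lemma}\label{conc}
For $\theta\in(0,1]$ and $t>0$, $\E|\chi_N-2\partial_s\mathcal I|\to0$ in $L^1_{\rm loc}(ds)$ on $(0,\infty)$.
\end{lemma}

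\begin{proof}
View $NF_N$ as a function of $(Z,x,y_t,y'_s)$. Its four gradients are
\[
\tfrac N2\big(\xi(Z)-\langle\xi(Z)\rangle\big),\qquad-\lambda\langle\xi(Z)\rangle x,\qquad\langle x\rangle,\qquad\langle u\rangle .
\]
In the basis $O$, the coordinate triples of $(x,y_t,y'_s)$ are i.i.d. For $\theta<1$ they are Gaussian or covered by (T3). With (T1) we get $\Var F_N\le K/N$. By \eqref{equi}, $\E|F_N-\E F_N|\to0$ also at $\theta=1$.

Now write $y'_s=su+\sqrt sz'$ with $z'$ fixed. Then
\[
N\partial_sF_N=\langle u\rangle\cdot u+\frac{\langle u\rangle\cdot z'}{2\sqrt s}-\frac{\langle\|u\|^2\rangle}2,
\qquad N\partial_s^2F_N\ge-\frac{\langle u\rangle\cdot z'}{4s^{3/2}} .
\]
So $\partial_sF_N$ has bounded expected total variation on compact intervals. It therefore differs from its difference quotient of step $\varepsilon$ by at most $K\varepsilon$ in $L^1(ds\otimes\mathbb P)$. The difference quotients converge. Letting $\varepsilon\downarrow0$, we obtain $\partial_sF_N\to\frac12-\partial_s\mathcal I$ in that space.

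In $L^1$, $\|u\|^2/N\to1$ and $u\cdot y'_s/N\to s$, and the same holds for their conditional expectations. By \eqref{pin}, $\langle u\rangle\cdot(u-\langle u\rangle)/N\to0$ in $L^1(ds\otimes\mathbb P)$. It follows that $\langle u\rangle\cdot u/N=1-\chi_N+o(1)$ and $\langle u\rangle\cdot z'/N=\sqrt s\chi_N+o(1)$. Thus $\partial_sF_N=(1-\chi_N)/2+o(1)$.
\end{proof}

\subsection{A closed equation for the mutual information}

Define
\[
\varphi_\theta=\frac\varphi{\theta+(1-\theta)\varphi}.
\]
Then $\varphi_0=1$, $\varphi_1=\varphi$ and $\theta\,\partial_\theta\varphi_\theta=\varphi_\theta(\varphi_\theta-1)$. Moreover
\begin{equation}\label{constraint}
0<\varphi_\theta\le\frac1{1-\theta},\qquad\mu[1/\varphi_\theta]=1-\theta+\theta\mu[1/\varphi]\le1 .
\end{equation}
For $\theta\in(0,1)$ define the Hamiltonian $\mathcal H_\theta$ through a parameter $\beta\in[0,\infty]$:
\begin{equation}\label{ham}
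\chi=\mu\Big[\frac1{\varphi_\theta+\beta}\Big],\qquad
\mathcal H_\theta(\chi)=-\frac1{2\theta}\,\mu\Big[\frac{\beta(\varphi_\theta-1)}{\varphi_\theta+\beta}\Big].
\end{equation}
For $\chi>\mu[1/\varphi_\theta]$ set $\beta=0$ and $\mathcal H_\theta(\chi)=0$. This defines a continuous function of $(\theta,t,\chi)$.

\begin{proposition}\label{pde}
$\partial_\theta\mathcal I=\mathcal H_\theta(2\partial_s\mathcal I)$ for almost every $(\theta,s,t)$.
\end{proposition}

\begin{proof}
Draw $(\theta,s,t)$ uniformly from a compact box in $(0,1)\times(0,\infty)^2$. Errors $o(1)$ are in probability. Put $c_k=\tr(A^kC)$ for $k=0,1,2$, and let $\bar a=\mu[\varphi-1]$, which is the limit of $\tr A$.

\emph{Step 1: both derivatives are functions of $c_0,c_1,c_2$.} Let $E=\theta I+(1-\theta)\phi$. From $g=\sqrt{1-\theta}\,v-\sigma$ and $v\simeq-Ax$ we get
\[
\sqrt\theta\,u\simeq Ex+\sqrt{1-\theta}\,\sigma,\qquad2\theta\dot x\simeq\phi x+\frac\sigma{\sqrt{1-\theta}} .
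\]
Using \eqref{stein},
\begin{equation}\label{chid}
\theta\chi_N=\tr(E^2C)-(1-\theta)\tr E+o(1),\qquad2\theta d_N=c_1+c_2-\bar a+o(1).
\end{equation}
By \eqref{mom}, (T1) and \eqref{means}, the quantities $\|x\|^2/N$, $x\cdot v/N$ and $\|v\|^2/N$ converge in $L^1$ to $1$, $0$ and $\bar a$. So the Gram matrix of $\langle x\rangle/\sqrt N$ and $\langle v\rangle/\sqrt N$ equals
\begin{equation}\label{gram}
\begin{pmatrix}1-c_0&c_1\\c_1&\bar a-c_2\end{pmatrix}+o(1),
\end{equation}
and it is positive semidefinite.

\emph{Step 2: one scalar parameter remains.} By \eqref{dom}, \eqref{chid} and \eqref{gram}, the joint law of $(\theta,s,t,\nu_N,c_0,c_1,c_2,\chi_N,d_N)$ is tight. Consider any limit point, and drop the index $N$.

By \eqref{CR} and \eqref{gram}, $0<c_0\le1$. By \eqref{dom}, $\nu$ is carried by $[t,\infty)$. Define $b$ by $c_1=1-(1+b)c_0$. Proposition~\ref{tap} with $\alpha(a)=a$ gives
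\[
\bar a-c_2=(1+b)c_1 .
\]
The determinant in \eqref{gram} is then $bc_1$, so $bc_1\ge0$. If $b$ were negative, $c_1$ would be positive because $0<c_0\le1$. Hence $b\ge0$.

Next apply Proposition~\ref{tap} to resolvents at a countable dense set of points. It shows that $(\varphi+b)\,\nu(d\varphi)$ and the law of $\varphi$ have the same Stieltjes transform. Thus $c_0=\mu[1/(\varphi+b)]$, and the two preceding identities give
\[
c_k=\mu\Big[\frac{(\varphi-1)^k}{\varphi+b}\Big],\qquad k=0,1,2 .
\]

\emph{Step 3: conclusion.} Substituting in \eqref{chid},
\[
\theta\chi=\big(\theta-(1-\theta)b\big)\,\mu\Big[\frac{\theta+(1-\theta)\varphi}{\varphi+b}\Big],\qquad
2\theta d=-\mu\Big[\frac{b(\varphi-1)}{\varphi+b}\Big].
\]
Since $\chi\ge0$, the number $\beta=b/(\theta-(1-\theta)b)$ lies in $[0,\infty]$. With this value of $\beta$, the two formulas are exactly \eqref{ham}. So $d=\mathcal H_\theta(\chi)$ at every limit point.

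By Lemma~\ref{conc}, $d_N\to\mathcal H_\theta(2\partial_s\mathcal I)$ in probability. The bound $|d_N|\le(\langle\|v\|^2\rangle\langle\|\dot x\|^2\rangle)^{1/2}/N$ shows that $d_N$ is bounded in $L^{3/2}$. By Lemma~\ref{dtheta} and \eqref{equi}, $\partial_\theta I_N\to\mathcal H_\theta(2\partial_s\mathcal I)$ in $L^1$ of the box. Since $I_N\to\mathcal I$ uniformly there, the claim follows.
\end{proof}

\subsection{Selecting the fixed point}

\begin{lemma}\label{concave}
The function $\mathcal H_\theta$ is concave on $[0,\infty)$, with slopes in $[0,\frac12(1-\theta)^{-2}]$. It is bounded uniformly in $\theta\in(0,1)$.
\end{lemma}

\begin{proof}
Write $\psi=\varphi_\theta$. For $0<\beta<\infty$, differentiating \eqref{ham} gives
\[
2\theta\,\mathcal H_\theta'(\chi)=k:=\frac{\mu[\psi(\psi-1)(\psi+\beta)^{-2}]}{\mu[(\psi+\beta)^{-2}]}\le\frac\theta{(1-\theta)^2}.
\]
The numerator is the mean of the product of $1-1/\psi$ and $(\psi/(\psi+\beta))^2$. Both factors increase with $\psi$, and the first has non-negative mean by \eqref{constraint}. Chebyshev's inequality gives $k\ge0$.

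Therefore $\psi^2-\psi-k$ has exactly one positive root $\psi_0$, where it changes from negative to positive. By the definition of $k$,
\[
\mu\Big[\frac{\psi^2-\psi-k}{(\psi+\beta)^3}\Big]
=\mu\Big[\frac{\psi^2-\psi-k}{(\psi+\beta)^2}\Big(\frac1{\psi+\beta}-\frac1{\psi_0+\beta}\Big)\Big]\le0 .
\]
The left side is a negative multiple of $dk/d\beta$. So $k$ is non-decreasing in $\beta$, hence non-increasing in $\chi$. Beyond $\chi=\mu[1/\psi]$ the slope is zero, which preserves concavity.

Finally $0\le-\mathcal H_\theta\le-\mathcal H_\theta(0)=\mu[\psi-1]/(2\theta)$. This is at most $1/(2(1-\theta))$, and also at most $\mu[\varphi]/(2\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $t>0$ for which Proposition~\ref{pde} holds for almost all $(\theta,s)$. Let $\iota^*(\chi)=\sup_{\gamma\ge0}\{\iota(\gamma)-\gamma\chi/2\}$ and
\[
\mathcal V(\theta,s)=\frac12\mu[\ln\varphi]+\min_{0\le\chi\le1}\Big\{\iota^*(\chi)+\frac{s\chi}2+\int_0^\theta\mathcal H_\tau(\chi)\,d\tau\Big\}.
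\]
This function is Lipschitz, and concave in $s$. By the envelope theorem it solves the equation of Proposition~\ref{pde} wherever it is differentiable. By Lemma~\ref{start} and concave duality, it agrees with $\mathcal I$ at $\theta=0$.

We adapt the classical uniqueness argument for semiconcave solutions \cite[Section 3.3]{Evans}. The difference $\mathcal D=\mathcal I-\mathcal V$ satisfies $\partial_\theta\mathcal D=h\,\partial_s\mathcal D$ almost everywhere, where
\[
h=2\int_0^1\mathcal H_\theta'\big(2\tau\,\partial_s\mathcal I+2(1-\tau)\,\partial_s\mathcal V\big)\,d\tau
\]
and $\mathcal H_\theta'$ is the right derivative. By Lemma~\ref{concave}, $h$ is non-decreasing in $s$. It also satisfies $0\le h\le\varepsilon^{-2}$ for $\theta\le1-\varepsilon$.

Put $S(\theta)=S_0-\theta\varepsilon^{-2}$, with $S_0$ large. For almost every $\theta\le1-\varepsilon$, integration by parts in $s$ gives
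\[
\frac d{d\theta}\int_0^{S(\theta)}|\mathcal D|\,ds
=\big[(h-\varepsilon^{-2})|\mathcal D|\big]_{s=S(\theta)}-\big[h|\mathcal D|\big]_{s=0}-\int_{(0,S(\theta))}|\mathcal D|\,dh\le0 .
\]
Hence $\mathcal I=\mathcal V$ for $\theta<1$, and by continuity also at $\theta=1$.

It remains to integrate the Hamiltonian. For $\chi\in(0,1]$,
\[
\int_0^\theta\mathcal H_\tau(\chi)\,d\tau
=\frac12\max_{\beta\ge0}\Big\{\mu\Big[\ln\frac{\varphi_\theta+\beta}{\varphi_\theta}\Big]-(1+\beta)\chi\Big\}+\frac{1+\ln\chi}2 .
\]
Indeed, the right side vanishes at $\theta=0$. Its unique maximiser is the $\beta$ of \eqref{ham}, and by the envelope theorem its $\theta$-derivative is $\mathcal H_\theta(\chi)$.

Take $\theta=1$ and $r=1+\beta$. Then $\mathcal I(1,s,t)$ is the right side of \eqref{formula} with $\ln(r-j)$ replaced by $\ln(r+t-j)$. This replacement changes the value by at most $t/2$. By (T2), $I_N(1,s,t)$ differs from $I(X^*;Y,y)/N$ by at most $t/2$. Since $t$ can be taken arbitrarily small and the subsequence was arbitrary, \eqref{formula} follows. The statements on $\mu$ are in Lemma~\ref{start}.
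\end{proof}

\section{Estimation error and comparison of ensembles}\label{secrest}

\begin{proof}[Proof of Theorem~\ref{mmse}]
The right side of \eqref{formula} is concave in $s$, so it is differentiable outside a countable set. At a point of differentiability, every minimiser equals twice the derivative. Derivatives of convergent concave functions converge at such points, so (T2) gives the first limit.

At $\theta=1$, the two side channels combine into one of SNR $s+t$. The normalised error on the spike is
\[
\frac1{2N^2}\Big(\E\|x\|^4-\E\big\|C+\langle x\rangle\langle x\rangle^\T\big\|^2\Big).
\]
By \eqref{pin} and Lemma~\ref{conc}, it converges to $\frac12\big(1-(1-\chi(s+t))^2\big)$ in $L^1_{\rm loc}(ds)$. It is monotone in the SNR, so it converges at every continuity point of the limit.

Finally, each $\chi(s)$ is at most the smallest minimiser of $i_\mu$. By lower semicontinuity, every limit point of $\chi(s)$ as $s\downarrow0$ is a minimiser of $i_\mu$.
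\end{proof}

\begin{proof}[Proof of Theorem~\ref{worst}]
Take a Gaussian signal $x$ and side information $y=\sqrt tx+z$. By the Sherman--Morrison formula, the spectral measure of $Y$ in the direction $x/\sqrt N$ tends to the probability measure $\pi$ with Stieltjes transform $S_\rho/(1-\lambda S_\rho)$. Its absolutely continuous part has density $\rho/\varphi_\rho$, where $\varphi_\rho=|1-\lambda S_\rho|^2$; see \cite[Lemma 1]{DLM}.

For bounded continuous $h$, the estimator $\sqrt t\,h(Y)y$ has limiting error
\[
\int(1-th)^2d\pi+t\int h^2\rho .
\]
Such functions are dense in $L^2(\pi+\rho)$. Pointwise minimisation shows that the infimum over $h$ is $\int\rho/(\varphi_\rho+t)$. No estimator beats the posterior mean, so Lemma~\ref{start} gives
\[
\int\frac{d\mu}{r-j}\le\int\frac{d\mu_\rho}{r-j}\qquad\text{for all }r=1+t>1 .
\]
Integrating from $r$ to infinity,
\begin{equation}\label{logs}
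\int\ln(r-j)\,d\mu-\int\ln(r-j)\,d\mu_\rho=\int_r^\infty\Big(\int\frac{d\mu_\rho}{r'-j}-\int\frac{d\mu}{r'-j}\Big)dr'\ge0 .
\end{equation}
Neither measure depends on the prior, so $i_\mu\ge i_{\mu_\rho}$ for every prior.

For the Gaussian prior, $i_\mu(\chi)=\frac12\sup_{r>1}\{\int\ln(r-j)\,d\mu-(r-1)\chi\}$. Since $\int(1-j)^{-1}d\mu\le1$, its minimum is $\frac12\int\ln(1-j)\,d\mu$. The same holds for $\mu_\rho$, because $\int\rho/\varphi_\rho\le1$. If the two minima agree, the non-negative integrand in \eqref{logs} vanishes for all $r'>1$, and so $\mu=\mu_\rho$. The converse is clear.

By \eqref{means}, the mean of $\mu$ is $-\lambda^2\lim_N\E\tr\xi^2$. Since $\int\mathrm{Re}\,S_\rho\,\rho=0$, the mean of $\mu_\rho$ is $-\lambda^2\int|S_\rho|^2\rho$. This gives the last statement.
\end{proof}

\appendix

\section{Verification of Hypothesis~\ref{hyp} for the mixed ensemble}\label{app}

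For the potential \eqref{mixed}, (ii) is clear. Condition (i) holds because the trace of a convex function is convex. The potential is even, so $\E Z=0$. By (T1), Gaussian concentration and a net argument, $\|Z\|_\op$ has bounded moments and the variables $\sqrt NZ_{ij}$ are uniformly sub-Gaussian. Condition (iii) can be checked separately for the two parts of $H$.

\emph{The trace part.} Here $\xi=V'(Z)$, and $D^k\xi$ is a finite sum of maps $Z^{a_0}\Delta_1Z^{a_1}\cdots\Delta_kZ^{a_k}$. The squared Euclidean norm of such a map is at most
\[
\prod_l\|Z^{a_l}\|^2\le N^{k+1}\|Z\|_\op^{2\sum_la_l}.
\]
A monomial $Z^n$ in $\xi$ contributes $\sum_{a+b=n-1}(Z^a\tr Z^b+Z^{n-1}/N)$ to $\Gamma$. So $\xi$, $D\xi$ and $D\Gamma$ have operator norms bounded by a polynomial in $\|Z\|_\op$. This also gives the expression for $J$ in Section~\ref{examples}.

\emph{The entrywise part.} Here $\xi_{ij}=U'(\sqrt NZ_{ij})/\sqrt N$ for $i\ne j$. The tensor $D^k\xi$ has $O(N^2)$ non-zero entries, each of mean square $O(N^{k-1})$. The matrix $\Gamma$ is diagonal, with $\Gamma_{ii}=N^{-1}\sum_{j\ne i}U''(\sqrt NZ_{ij})$. Hence $\|D\xi\|_\op$ and $\|D\Gamma\|_\op$ are bounded by a polynomial in $\max_{ij}\sqrt N|Z_{ij}|\prec1$.

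To bound $\|\xi\|_\op$, clip the argument of $U'$ at $\pm\ln N$. This changes $\xi$ only on an event of super-polynomially small probability. The clipped matrix is centred, and it is a Lipschitz function of $Z$ with a polylogarithmic constant. Gaussian concentration and a net argument give $\|\xi\|_\op\prec1$.

\begin{thebibliography}{99}\small

\bibitem{BCMS} J. Barbier, F. Camilli, M. Mondelli, M. S\'aenz. Fundamental limits in structured PCA, and how to reach them. arXiv:2210.01237.

\bibitem{BCMX} J. Barbier, F. Camilli, M. Mondelli, Y. Xu. Information limits and Thouless--Anderson--Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993.

\bibitem{BDM} J. Barbier, M. Dia, N. Macris, F. Krzakala, T. Lesieur, L. Zdeborov\'a. Mutual information for symmetric rank-one matrix estimation: a proof of the replica formula. \emph{NeurIPS}, 2016.

\bibitem{BGMZ} J.-B. Bardet, N. Gozlan, F. Malrieu, P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. \emph{Bernoulli}, 2018.

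\bibitem{Caf} L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 2000.

\bibitem{Chen} Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.

\bibitem{DLM} R. Dudeja, S. Liu, J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.

\bibitem{DLS} R. Dudeja, Y. M. Lu, S. Sen. Universality of approximate message passing with semirandom matrices. \emph{Ann. Probab.}, 2023.

\bibitem{Evans} L. C. Evans. \emph{Partial Differential Equations}. AMS, second edition, 2010.

\bibitem{FMWW} Z. Fan, T. Misiakiewicz, L. Wang, G. G. Wen. Dynamical mean-field limit and replica-symmetric free energy for the orthogonally-invariant SK model. arXiv:2607.10102.

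\bibitem{GKKZ} A. Guionnet, J. Ko, F. Krzakala, L. Zdeborov\'a. Low-rank matrix estimation with inhomogeneous noise. arXiv:2208.05918.

\bibitem{GSV} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.

\bibitem{KXZ} F. Krzakala, J. Xu, L. Zdeborov\'a. Mutual information in rank-one matrix estimation. arXiv:1603.08447.

\bibitem{LM} M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields}, 2019.

\bibitem{LKZ} T. Lesieur, F. Krzakala, L. Zdeborov\'a. MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel. \emph{Allerton Conference}, 2015.

\bibitem{LFSW} Y. Li, Z. Fan, S. Sen, Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. \emph{IEEE Trans. Inf. Theory}, 2024.

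\bibitem{Mau} B. Maurey. Construction de suites sym\'etriques. \emph{C. R. Acad. Sci. Paris}, 1979.

\bibitem{Mon} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.

\bibitem{Mou} J.-C. Mourrat. Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue}, 2021.

\bibitem{OAI} OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, github.com/openai/math, 2026.

\bibitem{OW} M. Opper, O. Winther. Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Phys. Rev. E}, 2001.

\bibitem{PV} L. Pastur, V. Vasilchuk. On the law of addition of random matrices. \emph{Comm. Math. Phys.}, 2000.

\bibitem{PP} M. Payar\'o, D. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2009.

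\bibitem{PWBM} A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.}, 2018.

\bibitem{Voi} D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory V. \emph{Invent. Math.}, 1998.

\bibitem{WZF} T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. \emph{Ann. Appl. Probab.}, 2024.

\bibitem{ZM} Y. Zhang, M. Mondelli. Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. arXiv:2405.13912.

\end{thebibliography}
\end{document}
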